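# Revenue Adequacy in Risk-Sensitive Security-Constrained Economic Dispatch: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two pricing theorems of Madavan, Dahlin, Bose, and Tong for risk-sensitive security-constrained economic dispatch (R-SCED). The setting is theirs: a solvable linear program over a DC network, with nonnegative line ratings, load-shed limits, and values of lost load. Under prices that include contingency congestion, the operator's merchandising surplus is nonnegative and covers all energy-only lost opportunity cost payments. Both claims follow from one evaluation of the Lagrangian, at a point where all recourse is switched off. For prices that include only nominal congestion, a two-bus example verified by hand gives a deficit at every level of risk aversion.

## I. Introduction

A system operator (SO) schedules generation before knowing which transmission lines will fail. It guards against failures by buying reserves and by planning recourse in the form of re-dispatch and load shed. The resulting market is *revenue adequate* if the payments from consumers cover those for energy and reserves. The SO may also owe *lost opportunity cost* (LOC) payments to generators that would prefer a different output at the announced prices.

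Madavan, Dahlin, Bose, and Tong [1] study these questions for R-SCED, a linear program that penalizes load shed through its conditional value at risk (CVaR). They compare two locational marginal prices: N-LMP, which reflects nominal congestion, and S-LMP, which also reflects congestion in the contingencies. Their Theorem 1 states that S-LMP is revenue adequate and that N-LMP need not be. Their Theorem 2 states that the surplus under S-LMP also covers the LOC payments.

The proof in [1] is the only one of these theorems known to us. It works through the Karush-Kuhn-Tucker (KKT) conditions, using three stationarity equations and eight families of multipliers that do not appear in the settlement. The surplus is bounded below by repeated use of complementary slackness. The LOC payments are bounded above in a separate calculation, and the two bounds are then matched. The claim on N-LMP rests on a 24-bus simulation.

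Our argument draws on established uses of duality in electricity pricing. Revenue adequacy of transmission rights is classically proved by comparing the optimal injections with another feasible pattern [2], [3]. In [4], the comparison is made in the direction of zero injection, for general star-shaped feasible sets. The link between LOC payments and the Lagrangian dual underlies convex hull pricing [5]. For energy-reserve markets, the authors of [6] obtain revenue adequacy in expectation from the KKT conditions. Closest in method is [7], where strong duality yields budget balance for a contingency-constrained market with a different settlement. Our contribution is the choice of comparison point, which removes both calculations in [1].

This paper contributes the following.

- Both S-LMP guarantees of [1] are derived from a single inequality, under the same sign assumptions and for every primal-dual optimal solution. The derivation uses no stationarity equation, no complementary slackness, and no multiplier beyond those that define the payments.
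- The failure of N-LMP is proved without computation, on one two-bus network, for every CVaR parameter and every choice of optimal multipliers.

Section II recalls the duality inequality that we need, and Section III gives the model. The theorems are stated in Section IV. Section V contains the example, and the Appendix contains the proofs for S-LMP.

## II. Preliminaries

Consider a linear program that minimizes $J(x)$ subject to affine constraints $h_j(x)\le 0$ or $h_j(x)=0$. Let $(x^\star,u^\star)$ be a primal-dual optimal solution, so that $u_j^\star\ge0$ for each inequality. Strong duality for linear programs [8, Sec. 5.2] states that

$$
J(x^\star)=\inf_x\Big\{J(x)+\sum_j u_j^\star h_j(x)\Big\},
$$

where $x$ ranges over all points, feasible or not. A constraint that holds at $x$ contributes a nonpositive term to the sum. Hence, for any $x$ and any set $\mathcal V$ of constraints containing all those violated by $x$,

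$$
J(x^\star)-J(x)\le\sum_{j\in\mathcal V}u_j^\star h_j(x). \tag{1}
$$

## III. Formulating the Risk-Sensitive Dispatch Problem

We follow the notation of [1]. An $n$-bus network serves demand $d$ with generation $g$, which has marginal costs $c$ and lies in the box $\mathcal G=[\underline g,\overline g]$. The matrix $H$ maps injections to directed line flows, which have limits $f$. Downward and upward reserves $\underline r,\overline r$ have marginal costs $\underline c_r,\overline c_r$.

Contingency $k\in\{1,\dots,K\}$ occurs with probability $p_k$ and replaces $H$ by $H_k$. The SO responds with re-dispatch $\delta g_k$ and load shed $\delta d_k$, the latter capped at $\Delta_d$ and valued at $v$. Flows must respect the drastic-action limits $f_k^{\sf DA}$ before this response and the short-term emergency limits $f_k^{\sf SE}$ after it.

For a risk parameter $\alpha\in[0,1)$, R-SCED is the following linear program in $x=(g,\underline r,\overline r,\delta g,\delta d,y,z)$, with constraints imposed for every $k$:

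$$
\begin{aligned}
\text{minimize}\quad & J(x):=c^\top g+\underline c_r^\top\underline r+\overline c_r^\top\overline r+z+\frac1{1-\alpha}\sum_k p_ky_k, && \text{(2a)}\\
\text{subject to}\quad &(\lambda):\ \mathbf 1^\top(d-g)=0, && \text{(2b)}\\
&(\mu):\ H(g-d)\le f, && \text{(2c)}\\
&(\mu_k^{\sf DA}):\ H_k(g-d)\le f_k^{\sf DA}, && \text{(2d)}\\
&(\mu_k^{\sf SE}):\ H_k(g+\delta g_k-d+\delta d_k)\le f_k^{\sf SE}, && \text{(2e)}\\
&(\underline\rho_k,\overline\rho_k):\ -\underline r\le\delta g_k\le\overline r, && \text{(2f)}\\
&g\in\mathcal G,\quad g+\delta g_k\in\mathcal G,\quad \mathbf 1^\top(\delta g_k+\delta d_k)=0, && \text{(2g)}\\
&\underline r,\overline r\ge0,\quad 0\le\delta d_k\le\Delta_d, && \text{(2h)}\\
&y_k\ge0,\quad y_k+z\ge v^\top\delta d_k. && \text{(2i)}
\end{aligned}
$$

This is problem (8) of [1], in which $y$ and $z$ encode the CVaR. We name only the multipliers that enter the payments.

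As in [1], we assume throughout that $f,f_k^{\sf DA},f_k^{\sf SE},\Delta_d,v\ge0$ and that (2) has an optimal solution. A star marks an arbitrary primal-dual optimal solution, which need not be unique.

## IV. Pricing the R-SCED Dispatch

**Definition 1** ([1]). The N-LMP and S-LMP vectors are, respectively,

$$
\pi^{\sf N}:=\lambda^\star\mathbf 1-H^\top\mu^\star,\qquad
\pi^{\sf S}:=\pi^{\sf N}-\sum_kH_k^\top\big(\mu_k^{{\sf DA}\star}+\mu_k^{{\sf SE}\star}\big).
$$

Energy is settled at one of these two prices. In either case, generators also receive the total reserve payment

$$
R:=\sum_k\big(\underline\rho_k^{\star\top}\underline r^\star+\overline\rho_k^{\star\top}\overline r^\star\big).
$$

### A. Revenue Adequacy

The *merchandising surplus* at prices $\pi$ is

$$
{\rm MS}[\pi]:=\pi^\top(d-g^\star)-R.
$$

We compare it with the congestion rent

$$
F:=f^\top\mu^\star+\sum_k\big((f_k^{\sf DA})^\top\mu_k^{{\sf DA}\star}+(f_k^{\sf SE})^\top\mu_k^{{\sf SE}\star}\big),
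$$

which is nonnegative because the line limits and their multipliers are.

**Theorem 1.**

*(i) For every $\alpha\in[0,1)$, there is an instance meeting the assumptions of Section III in which every primal-dual optimal solution has ${\rm MS}[\pi^{\sf N}]<0$.*

*(ii) Under the assumptions of Section III, every primal-dual optimal solution has ${\rm MS}[\pi^{\sf S}]\ge F\ge0$.*

Part (i) is proved in Section V, and part (ii) in Appendix A.

### B. Lost Opportunity Cost Payments

Following [1], generator $i$ is paid the energy-only profit that it forgoes by producing $g_i^\star$:

$$
{\rm LOC}_i[\pi]:=\max_{\underline g_i\le\widehat g_i\le\overline g_i}(\pi_i-c_i)(\widehat g_i-g_i^\star). \tag{3}
$$

**Theorem 2.** *Under the assumptions of Section III, every primal-dual optimal solution has*

$$
{\rm MS}[\pi^{\sf S}]-\sum_{i=1}^n{\rm LOC}_i[\pi^{\sf S}]\ge F\ge0 .
$$

The proof is in Appendix B. The statements in [1] have $0$ in place of $F$. The sharper bound is implicit in the calculation there, in which $F$ appears and is then discarded.

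Our proof for S-LMP leaves $\underline r,\overline r,y,z$ at their optimal values, so it is unaffected by further linear constraints on these variables alone. It therefore covers corrective SCED, also treated in [1], where reserves are fixed and load shed is absent. It also covers the added constraint $z\ge0$. That constraint is needed when $\sum_kp_k<1-\alpha$, since (2a) omits the no-outage term of the CVaR and a feasible problem (2) is then unbounded.

## V. A Two-Bus Example

We now prove Theorem 1(i). Join two buses by two identical parallel lines, a topology also used in [6]. In both directions, each line has nominal limit $3$, short-term emergency limit $4$, and drastic-action limit $6$. The two contingencies are the single-line failures, with $p_1=p_2=1/2$. Set

$$
\mathcal G=[0,6]\times\{0\},\qquad d=\Delta_d=(0,5),\qquad c=\underline c_r=\overline c_r=\mathbf 1,
$$

and let $\alpha\in[0,1)$ and $v\ge0$ be arbitrary. Power balance forces $g=(5,0)$.

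*An optimum exists.* A feasible point is given by $\delta g_k=(-1,0)$, $\delta d_k=(0,1)$, $\underline r=(1,0)$, $\overline r=0$, $y=0$, and $z=v_2$. The objective is bounded below, because every feasible point has $J\ge z+(y_1+y_2)/2\ge0$.

*Energy payments cancel.* Each line nominally carries $5/2<3$, so $\mu^\star=0$ by complementary slackness. Thus $\pi^{\sf N}=\lambda^\star\mathbf 1$, and (2b) gives ${\rm MS}[\pi^{\sf N}]=-R$.

*The reserve payment is positive.* After recourse, the surviving line carries $5+\delta g_{k,1}^\star\le4$, so $\underline r_1^\star\ge1$. Apply (1) to the point obtained from $x^\star$ by setting both reserve vectors to zero. This point can violate only (2f), and hence

$$
1\le\mathbf 1^\top(\underline r^\star+\overline r^\star)\le\sum_k(\overline\rho_k^\star-\underline\rho_k^\star)^\top\delta g_k^\star\le R,
$$

where the last step uses $-\underline r^\star\le\delta g_k^\star\le\overline r^\star$. Therefore ${\rm MS}[\pi^{\sf N}]\le-1$. ∎

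## VI. Conclusion

We derived both S-LMP guarantees of [1], under the same assumptions, from one evaluation of the Lagrangian. When recourse is switched off, the balance and flow terms of the Lagrangian price energy at S-LMP, the reserve terms give the reserve payment, and the generation vector remains free in $\mathcal G$. Choosing the scheduled generation gives revenue adequacy, and choosing the profit-maximizing generation shows that the LOC payments are covered too. The two-bus example shows why N-LMP can fail: without nominal congestion, it collects nothing with which to pay for reserves.

## Appendix

### A. Proof of Theorem 1(ii)

Fix any $\widehat g\in\mathcal G$. Form $\widehat x$ from $x^\star$ by setting $g=\widehat g$ and $\delta g_k=\delta d_k=0$ for all $k$. Then $\widehat x$ satisfies (2g)–(2i), the last because $y_k^\star+z^\star\ge v^\top\delta d_k^\star\ge0$. Applying (1) at $\widehat x$ with the remaining constraints (2b)–(2f), and using the definitions of $\pi^{\sf S}$, $F$, and $R$, gives

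$$
c^\top(g^\star-\widehat g)\ \le\ \underbrace{(\pi^{\sf S})^\top(d-\widehat g)-F}_{\text{from (2b)–(2e)}}\ \ \underbrace{-\,R}_{\text{from (2f)}} .
$$

Equivalently,

$$
{\rm MS}[\pi^{\sf S}]\ \ge\ F+(\pi^{\sf S}-c)^\top(\widehat g-g^\star)\qquad\text{for all }\widehat g\in\mathcal G. \tag{4}
$$

Take $\widehat g=g^\star$. ∎

### B. Proof of Theorem 2

In (4), take each $\widehat g_i$ to be a maximizer in (3) for $\pi=\pi^{\sf S}$. ∎
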